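\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\face}{face}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sr}{sr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
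\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\title{Data informativity for convex processes with a known state cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an unknown linear system with convex conic constraints whose state is known to lie in a given convex cone $\cK$, and ask when finitely many measured transitions guarantee reachability, null-controllability or stabilizability. Eising and Camlibel settled the first two questions for $\cK=\R^n$, under additional assumptions on the data. We give necessary and sufficient conditions for all three properties, for every convex cone $\cK$ and every finite data set. This covers systems with nonnegative states, to which the earlier spectral tests for convex processes do not apply. A single eigenvalue test no longer suffices: the data induce a dynamics on the faces of $\cK$, and each cycle of faces contributes a rank condition and an eigenvector condition. For $T$ measurements it is enough to examine at most $T+1$ explicitly given cycles, each of length at most $T$.
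\end{abstract}

\section{Introduction}
Suppose that the state of an unknown system is confined to a known convex cone. Which measurements guarantee that every feasible state can be reached from the origin, or steered to it? We study this question in the informativity framework of \cite{vW20}, where data certify a property when all admissible systems that explain them have it.

Eising and Camlibel \cite{EC21} brought this framework to linear systems with convex conic constraints, which they model as difference inclusions $v_{k+1}\in H(v_k)$ with $H$ a convex process. Their main theorem is a spectral characterization of informativity for reachability, and a companion theorem treats null-controllability. These results have two limitations. First, they require the data to satisfy a domain condition. Second, they cannot use knowledge about the location of the state. The latter matters for the standard applications, such as reaction networks and economic growth models, whose states are nonnegative. Nonnegative data are never informative for reachability in the sense of \cite{EC21}, although they may well prove that every nonnegative state is reachable.

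The available model-based tests do not close this gap. Those of \cite{AFO86,PD94} concern processes defined on all of $\R^n$. This requirement was relaxed in \cite{EC19}, on which \cite{EC21} rests, and again in \cite{ECgeo}, which also covers stabilizability. Even the condition of \cite{ECgeo} fails for every process with a nonzero domain whose states lie in a pointed cone. For the special class of positive linear systems, reachability of the orthant is characterized by zero patterns \cite{CS87}. Our conditions combine combinatorial information of this kind with spectral information.

Several other lines of work are related. Prior knowledge has been incorporated in informativity for unconstrained linear systems in, for example, \cite{Sh25,Zh26}. For polyhedral transition relations, the existence of infinite runs was recently shown to be decidable \cite{KOW26}, and the complexity of this problem and of uniform boundedness of runs is determined in \cite{ZZG26}. Through duality, such questions are close to the case $\cK=\R^n$ of our problem. In contrast, reachability of one prescribed state under polytopic input constraints is as hard as the Positivity Problem for linear recurrences \cite{Fi19}.

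We make three contributions.
\begin{enumerate}
\item We characterize informativity for reachability for an arbitrary convex state cone, with no assumption on the data (Theorem~\ref{thm:reach}). The conditions involve cycles of faces of the cone, and long cycles cannot be omitted.
\item We do the same for null-controllability and stabilizability (Theorem~\ref{thm:null}). In all three cases, linearly many cycles of linear length suffice.
\item As a by-product of the case $\cK=\R^n$, we find that the tests of \cite{EC21} are valid without their assumptions, and we extend them to measurements with set-valued uncertainty (Corollary~\ref{cor:noise}).
\end{enumerate}

Section~\ref{sec:cp} fixes the terminology and Section~\ref{sec:prob} states the problem. Section~\ref{sec:analysis} develops the tools and proves the central sufficiency result. The characterizations follow in Section~\ref{sec:inf}, and Section~\ref{sec:conc} concludes.

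\section{Convex processes}\label{sec:cp}
By a \emph{convex cone} we mean a nonempty set closed under addition and nonnegative scaling. It need not be topologically closed. For a convex cone $\cC$ we write $\lin\cC=\cC\cap-\cC$ and $\Lin\cC=\cC-\cC$, and $\ri\cC$ for the relative interior. The polar cones $\cC^+$ and $\cC^-$ consist of those $\xi$ for which $\xi^\top v\geq0$, respectively $\xi^\top v\leq0$, for all $v\in\cC$. The convex cone generated by a set $M$, or by the columns of a matrix $M$, is $\cone M$. Inequalities between vectors are entrywise, $\one$ is the vector of ones, and $\xi^\top$ is the transpose without conjugation.

A set-valued map $H:\R^n\rightrightarrows\R^n$ is a \emph{convex process} if $\gr H=\{(x,y)\mid y\in H(x)\}$ is a convex cone. Its domain is $\dom H=\{x\mid H(x)\neq\varnothing\}$, and $H^q$ is its $q$-fold composition. A \emph{trajectory} is a sequence $(v_k)_{k\geq0}$ with
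\[ v_{k+1}\in H(v_k)\quad\text{for all }k\geq0. \]
The initial states of trajectories form the \emph{feasible set} $\cF(H)$. The initial states of trajectories that are eventually zero, decay exponentially, or tend to zero form the convex cones
\[ \cN(H)\subseteq\cS_e(H)\subseteq\cS(H), \]
respectively. The \emph{reachable set} $\cR(H)$ is the union of the increasing cones $H^q(0)$. As in \cite{EC21,ECgeo}, we call $H$ \emph{reachable}, \emph{null-controllable}, \emph{exponentially stabilizable} or \emph{stabilizable} if $\cF(H)$ is contained in $\cR(H)$, $\cN(H)$, $\cS_e(H)$ or $\cS(H)$, respectively.

\begin{example}
Let $\cK\subseteq\R^n$ and $\mathcal Y\subseteq\R^{n+m}$ be convex cones. The system $v_{k+1}=Av_k+Bu_k$ with constraints $(v_k,u_k)\in\mathcal Y$ and $v_k\in\cK$ corresponds to the convex process with graph
\[ \{(v,Av+Bu)\mid(v,u)\in\mathcal Y\}\cap(\cK\times\cK). \]
We have in mind that $\cK$ is known from the meaning of the state variables, while $A$, $B$ and $\mathcal Y$ are not.
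\end{example}

\section{Problem formulation}\label{sec:prob}
Fix a convex cone $\cK\subseteq\R^n$ and measured transitions $\cD=\{(x_t,y_t)\mid t=1,\ldots,T\}\subseteq\cK\times\cK$. Let $X$ and $Y$ be the matrices with columns $x_t$ and $y_t$. The systems that agree with the data and with the state constraint are
\[ \Sigma_\cD(\cK):=\{H\text{ convex process}\mid\cD\subseteq\gr H\subseteq\cK\times\cK\}. \]
The smallest of them is the process $H_\cD$ with graph $\cone\cD$. We call the data \emph{$\cK$-informative} for a property if all members of $\Sigma_\cD(\cK)$ have it.

\begin{problem}\label{prob}
Characterize $\cK$-informativity for reachability, null-controllability and stabilizability.
\end{problem}

The known answer concerns $\cK=\R^n$. Let $\cR_-$ and $\cR_+$ be the reachable sets of the processes with graphs $\lin(\cone\cD)$ and $\Lin(\cone\cD)$.

\begin{theorem}[{\cite[Thm.~10]{EC21}}]\label{thm:old}
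Assume that $\cone X+\cR_-=\R^n$. The data are $\R^n$-informative for reachability if and only if $\cR_+=\R^n$ and there are no $\lambda\geq0$ and $\xi\neq0$ with $\xi^\top(Y-\lambda X)\leq0$.
\end{theorem}

If $\cK$ is pointed, then $\cR_-=\{0\}$ and the assumption fails. The weaker condition of \cite{ECgeo} still requires $\cone X+\cR_-$ to be a subspace, which then forces $X=0$. The conclusion must change as well.

\begin{example}\label{ex:first}
Let $\cK=\R^2_+$ and
\[ X=\begin{bmatrix}0&1&2\\0&3&1\end{bmatrix},\qquad Y=\begin{bmatrix}1&1&0\\1&0&1\end{bmatrix}. \]
The process with graph $\R^2\times\R^2_+$ explains these data and is not reachable. However, $H_\cD$ reaches the rays through $(1,1)$, $(1,2)$ and $(3,1)$ in succession. It therefore reaches $(2,1)$, then $(0,1)$, hence $(1,3)$, and finally $(1,0)$. So $\cR(H_\cD)=\cK$, and the data are $\cK$-informative for reachability.
\end{example}

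\section{Analysis of convex processes on a cone}\label{sec:analysis}

\subsection{Faces and cycles}
A \emph{face} is a convex cone $\cC\subseteq\cK$ such that $a,a'\in\cK$ and $a+a'\in\cC$ imply $a,a'\in\cC$. We write $\face\cU$ for the smallest face containing $\cU\subseteq\cK$. We use the following standard facts, see \cite[Secs.~6 and 18]{Ro70}.
\begin{itemize}
\item The smallest face is $\lin\cK$, every face satisfies $\cK\cap\Lin\cC=\cC$, and a face properly contained in another has smaller dimension.
\item We have $a\in\ri\cC$ if and only if $\face\{a\}=\cC$. Thus a combination of points of $\cK$ with positive coefficients lies in the relative interior of the face they generate.
\item Linear maps commute with taking relative interiors of convex sets. In particular, $\ri\cone M=\{Mu\mid u>0\}$.
\end{itemize}

The data define two maps on faces,
\[ \Phi(\cC):=\face\{y_t\mid x_t\in\cC\},\qquad\Psi(\cC):=\face\{x_t\mid y_t\in\cC\}. \]
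Both preserve inclusions and have finite range, so all their orbits are eventually periodic. Let $c=(\cC_0,\ldots,\cC_{p-1})$ be a tuple of distinct faces, indexed modulo $p$. We call $c$ a \emph{forward cycle} if $\Phi(\cC_j)=\cC_{j+1}$ for all $j$, and a \emph{backward cycle} if $\Psi(\cC_{j+1})=\cC_j$ for all $j$. No face of a cycle contains another one. Indeed, if $\cC_j\subseteq\cC_{j+d}$ for one $j$, then this holds for all $j$, and $\cC_j\subseteq\cC_{j+d}\subseteq\cdots\subseteq\cC_{j+pd}=\cC_j$.

We attach data matrices to a cycle in the manner of the cyclic reformulation of periodic systems \cite{BC09}. Put
\[ \cK_c:=\cC_0\times\cdots\times\cC_{p-1},\qquad I_c:=\{(j,t)\mid x_t\in\cC_j,\ y_t\in\cC_{j+1}\}. \]
In the definition of $I_c$, the condition on $y_t$ is redundant for a forward cycle, and that on $x_t$ for a backward cycle. Let $\iota_j$ embed $\R^n$ as block $j$ of $(\R^n)^p$. The matrices $X_c$ and $Y_c$ have the columns $\iota_jx_t$ and $\iota_{j+1}y_t$, for $(j,t)\in I_c$. A matrix without columns has rank zero and generates the cone $\{0\}$. We will consider vectors $\xi=(\xi_0,\ldots,\xi_{p-1})$ satisfying one of
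\begin{align}
\xi^\top(Y_c-\lambda X_c)&=0,\qquad\xi\text{ and }\lambda\text{ complex},\label{eq:E}\\
\xi^\top(Y_c-\lambda X_c)&\leq0,\qquad\xi\text{ real and }\lambda>0.\label{eq:I}
\end{align}
The entries of the left-hand side are $\xi_{j+1}^\top y_t-\lambda\xi_j^\top x_t$. Finally, let
\[ \Lambda_0:=\C\setminus\{0\},\qquad\Lambda_1:=\{\lambda\in\C\mid|\lambda|\geq1\}. \]

\begin{definition}\label{def:test}
Let $r\in\{0,1\}$. A cycle $c$ passes the \emph{positive test on $\Lambda_r$} if
\begin{enumerate}
\item[(a)] $\rank(Y_c-\lambda X_c)=\dim\cK_c$ for all $\lambda\in\Lambda_r$, and
\item[(b)] for all positive $\lambda\in\Lambda_r$, every solution of \eqref{eq:I} belongs to $\cK_c^+$.
\end{enumerate}
The \emph{negative test} is the same with $\cK_c^-$ in place of $\cK_c^+$.
\end{definition}

Condition (a) says that every solution of \eqref{eq:E} with $\lambda\in\Lambda_r$ vanishes on $\cK_c$. It is an analogue of the data-driven Hautus test of \cite{vW20}.

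Only a few cycles will be needed. The faces $\Phi^k(\lin\cK)$ increase with $k$, so
\[ \cB:=\Phi^n(\lin\cK) \]
is fixed by $\Phi$. By monotonicity, $\cB$ is contained in every face of every forward cycle. We write $b=(\cB)$ for the corresponding cycle of length one, and put
\[ \cV:=\Lin\cB,\qquad\cE_t:=\face(\{x_t\}\cup\cB). \]
Call $t$ \emph{recurrent} if $x_t\in\Phi^d(\cE_t)$ for some $1\leq d\leq T$. Then the faces $\Phi^{kd}(\cE_t)$ increase with $k$. Hence the orbit of $\cE_t$ enters, within $nd$ steps, a forward cycle whose length divides $d$. These cycles and $b$ are the \emph{principal forward cycles}. There are at most $T+1$ of them, each of length at most $T$.

The backward cycles are the forward cycles of the \emph{reversed data} $\{(y_t,x_t)\}$, read in the opposite order. A backward cycle is \emph{principal} if it is principal for the reversed data.

\subsection{Generating functions with nonnegative coefficients}
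For the rest of this section, fix $r\in\{0,1\}$. Let $\cA$ be the ring of real series $\sum_{k\geq k_0}a_kz^k$, with $k_0\in\mathbb Z$, whose coefficients are eventually zero if $r=0$ and decay exponentially if $r=1$. Let $\cA_+$ consist of the series in $\cA$ with nonnegative coefficients. Put $\Omega=\{1/\lambda\mid\lambda\in\Lambda_r\}$ and $\Omega_+=\Omega\cap(0,\infty)$, so that $\Omega_+$ is $(0,\infty)$ or $(0,1]$. Elements of $\cA$ can be evaluated on $\Omega$, and a real polynomial without zeros in $\Omega$ is invertible in $\cA$.

We recall two classical results, see \cite{Po28,Ha88}. If a polynomial $f$ is positive on $[0,\infty)$, then $(1+z)^Nf$ has nonnegative coefficients for all large $N$ (P\'olya). If $f$ is positive on $[0,s]$, then for all large $N$ it is a nonnegative combination of the polynomials $z^i(s-z)^{N-i}$, $0\leq i\leq N$ (Bernstein). Consequently, finitely many Laurent polynomials that are positive on $\Omega_+$ can be brought into $\cA_+\setminus\{0\}$ by a common multiplier. Indeed, after a power of $z$ is factored out of each, they are polynomials that are positive at $0$ too. We then use $(1+z)^N$ if $r=0$, and $(s-z)^{-N}$ with $s>1$ close to $1$ if $r=1$.

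The first half of the next proof establishes a one-variable form of the local-global principle of Einsiedler, Mouat and Tuncel \cite{EMT03}; see also \cite{Do23}. We include the argument for completeness.

\begin{lemma}\label{lem:key}
Let $M(z)$ be a real polynomial matrix with $m$ columns, whose coefficient vectors lie in a subspace $\cW$, and let $w\in\cW$. Assume that $\rank M(z)=\dim\cW$ on $\Omega$ and that $w\in\ri\cone M(z)$ on $\Omega_+$. Then for every $e\in\cW$ there is a nonzero $h\in\cA_+$ with $e+hw\in M\cA_+^m$.
\end{lemma}

\begin{proof}
We may assume that $\cW=\R^d$ with $d\geq1$. Let $P=\begin{bmatrix}M&-w\end{bmatrix}$. We first construct a Laurent polynomial vector $a$ with $Pa=0$ and $a>0$ on $\Omega_+$.

For $z_0\in\Omega_+$, the system $P(z_0)a=0$, $a\geq\one$ is solvable, and so has a basic solution. That is, for some set $J$ of $d$ columns with $\det P_J(z_0)\neq0$, there is a solution whose entries outside $J$ equal $1$. Solve these same equations over the rational functions and multiply by $(\det P_J)^2$. In this way we get finitely many polynomial vectors $a^J$ with $Pa^J=0$, at least one of which is positive at each point of $\Omega_+$.

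Polynomials have constant signs near $0^+$ and near $\infty$. Hence there are $\delta\in(0,1/3)$ and members $a^0$, $a^\infty$ of this family such that $a^0>0$ on $(0,3\delta]$ and, if $r=0$, $a^\infty>0$ on $[1/(3\delta),\infty)$. If $r=1$, put $a^\infty=0$ instead. On the compact interval $\Delta=\Omega_+\cap[\delta,1/\delta]$, combine the $a^J$ using a partition of unity subordinate to the sets $\{a^J>0\}$, and approximate the weights uniformly by polynomials. This gives a polynomial vector $\bar a$ with $P\bar a=0$ and $\bar a>0$ on $\Delta$. Let $l$ bound the degrees of $\bar a$, $a^0$ and $a^\infty$, and consider, for $N\geq l$,
\[ a=\bar a+(2\delta/z)^Na^0+(2\delta z)^Na^\infty. \]
On $\Delta$, each of the last two terms is at every point either positive or uniformly $O((2/3)^N)$. On $(0,\delta]$ we have $a^0\geq\gamma z^l\one$ for some $\gamma>0$. So the second term is at least $\gamma(2\delta)^l2^{N-l}\one$ there, while the others are bounded uniformly in $N$. If $r=0$, then on $[1/\delta,\infty)$ we have $a^\infty\geq\gamma'\one$ for some $\gamma'>0$. So the third term is at least $\gamma'(2\delta)^l2^{N-l}z^l\one$ there, while the others are $O(z^l)$ uniformly in $N$. Thus $a>0$ on $\Omega_+$ for large $N$.

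After applying a common multiplier to $a$, we obtain $Mu=fw$, where $f$ and all entries of $u$ lie in $\cA_+\setminus\{0\}$. The greatest common divisor of the $d\times d$ minors of $M$ has no zeros in $\Omega$. By B\'ezout's identity and Cramer's rule, $e=Ms$ for some $s\in\cA^m$. Let $\gamma_iz^{k_i}$ be a nonzero term of $u_i$, let $|s_i|$ be obtained from $s_i$ by taking absolute values of the coefficients, and put
\[ g=1+\sum_i\gamma_i^{-1}z^{-k_i}|s_i|. \]
Then $s+gu\in\cA_+^m$ and $M(s+gu)=e+gfw$, so $h=gf$ will do.
\end{proof}

To relate this to trajectories, let $\cZ(H)$ stand for $\cN(H)$ if $r=0$ and for $\cS_e(H)$ if $r=1$. Define
\[ \cM:=(X-zY)\cA_+^T,\qquad\cQ:=\cM\cap\R^n. \]
The set $\cM$ is closed under addition and under multiplication by $\cA_+$. If $v=(X-zY)\sum_ku_kz^k\in\cQ$, then $Xu_k=Yu_{k-1}$ for $k\neq0$ and $v=Xu_0-Yu_{-1}$. Therefore
\begin{equation}\label{eq:Q}
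\cQ\subseteq\cZ(H_\cD)-\cR(H_\cD).
\end{equation}
For a cycle $c$ we write $M_c(z)=X_c-zY_c$. By Farkas' lemma, part (b) of the positive test is equivalent to
\begin{equation}\label{eq:primal}
\cK_c\subseteq\cone M_c(z)\quad\text{for all }z\in\Omega_+.
\end{equation}

\begin{lemma}\label{lem:base}
If $b$ satisfies part (b) of the positive test on $\Lambda_r$, then $\cone M_b(z)=\cV$ for all $z\in\Omega_+$. If $b$ also satisfies part (a), then:
\begin{enumerate}
\item $\cV\subseteq\cQ$.
\item If $c$ is a forward cycle, $\lambda\in\Lambda_r$, and $\xi$ satisfies \eqref{eq:E} or \eqref{eq:I}, then every $\xi_j$ vanishes on $\cV$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z\in\Omega_+$ and $\xi^\top M_b(z)\geq0$. Then $\xi\in\cB^+$, so $\cC=\cB\cap\xi^\perp$ is a face. If $x_t\in\cC$, then $y_t\in\cB$ and $\xi^\top y_t\leq0$, whence $y_t\in\cC$. Thus $\Phi(\cC)\subseteq\cC$, and $\cB=\Phi^n(\lin\cK)\subseteq\cC$. So $\xi$ vanishes on $\cV$. As $\cone M_b(z)$ is a closed convex subcone of $\cV$, it equals $\cV$.

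Now assume (a) too. By Lemma~\ref{lem:key} with $w=0$, each $v\in\cV$ equals $(X-zY)\sum_ku_kz^k$ for a series in $\cA_+^T$ supported on $\{t\mid x_t\in\cB\}$. This proves 1). For such $t$ we have $(i,t)\in I_c$ for every $i$. Hence the absolutely convergent sum
\[ \xi_j^\top v=\sum_k\lambda^{-k}\xi_{j+k}^\top(Xu_k-Yu_{k-1})=\sum_k\lambda^{-k-1}(\lambda\xi_{j+k}^\top X-\xi_{j+k+1}^\top Y)u_k \]
is zero under \eqref{eq:E} and nonnegative under \eqref{eq:I}. Since $\cV$ is a subspace, 2) follows.
\end{proof}

\subsection{Steering to the origin}
Lemma~\ref{lem:base} suggests working modulo $\cV$. Define a process $G\in\Sigma_\cD(\cK)$ by
\[ G(x):=\{Yu\mid u\geq0,\ x-Xu\in\cV\}\quad\text{for }x\in\cK, \]
and $G(x)=\varnothing$ otherwise. We refer to $u$ as the \emph{weight} of the step from $x$ to $Yu$. We have $\dom G=\cK$ precisely when
\begin{equation}\label{eq:dom}
\cK\subseteq\cone X+\cV.
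\end{equation}

\begin{lemma}\label{lem:step}
Assume \eqref{eq:dom}, let $\cC\supseteq\cB$ be a face, and let $x\in\cC$. The weight of any step from $x$ is supported on $\{t\mid x_t\in\cC\}$, so that $\varnothing\neq G(x)\subseteq\Phi(\cC)$. If $x\in\ri\cC+\cV$, then some step from $x$ has exactly this support, and such a step ends in $\ri\Phi(\cC)$.
\end{lemma}

\begin{proof}
A weight $u$ satisfies $Xu\in\cK\cap\Lin\cC=\cC$, which gives the first claim. For the second we may assume that $x\in\ri\cC$. Then $x-\varepsilon\sum_{x_t\in\cC}x_t\in\cC$ for small $\varepsilon>0$. Take a weight for this point and add $\varepsilon$ to each entry with $x_t\in\cC$.
\end{proof}

We call the steps in the second claim \emph{full}. Since $x_t\in\ri\cE_t+\cV$, there is a trajectory of full steps from $x_t$ whose $k$-th state lies in $\ri\Phi^k(\cE_t)$ for all $k\geq1$.

We record one more consequence. Assume \eqref{eq:dom}, let $c$ be a forward cycle, and let all $\xi_j$ vanish on $\cV$. Then a step from $x\in\cC_j$ to $y$ with weight $u$ satisfies
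\begin{equation}\label{eq:step}
\xi_{j+1}^\top y-\lambda\xi_j^\top x=\sum_{t:\,(j,t)\in I_c}u_t\,(\xi_{j+1}^\top y_t-\lambda\xi_j^\top x_t).
\end{equation}

The next theorem is the core of the paper. Its proof takes a minimal periodic face that cannot be controlled, and shows that the optimal growth rate on this face has no possible value.

\begin{theorem}\label{thm:core}
Assume that \eqref{eq:dom} holds and that all principal forward cycles pass the positive test on $\Lambda_r$. Then $\cF(H)\subseteq\cZ(H)$ for every $H\in\Sigma_\cD(\cK)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:base}, $\cV\subseteq\cQ$. It suffices to show that $\cK\subseteq\cQ$. Indeed, the finitely generated cone $\cone X+\cV$ then lies in $\cQ$, so \eqref{eq:Q} and \eqref{eq:dom} give a single $q$ with $\cK\subseteq\cZ(H_\cD)-H_\cD^q(0)$. Given a trajectory $(v_k)$ of $H$, choose $y\in H_\cD^q(0)$ with $v_q+y\in\cZ(H_\cD)$. As $v_q+y\in H^q(v_0)$, we get $v_0\in\cZ(H)$.

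Suppose, then, that $\cK\not\subseteq\cQ$. A step of $G$ satisfies $x-zy=(x-Xu)+(X-zY)u\in\cM$, and therefore
\begin{equation}\label{eq:tele}
y\in G^k(x)\implies x-z^ky\in\cM.
\end{equation}
In particular, $x\in\cQ$ whenever $G^k(x)$ meets $\cQ$.

\emph{Step 1: choice of a cycle.} Call a face \emph{bad} if it contains $\cB$ and is not contained in $\cQ$. By Lemma~\ref{lem:step} and \eqref{eq:tele}, a bad face contains some $x_t\notin\cQ$, and its image under $\Phi$ is bad. Since $\cK$ is bad, there are bad faces that are periodic under $\Phi$. Let $\cC_0$ be minimal among them, and let $c=(\cC_0,\ldots,\cC_{p-1})$ be its forward cycle. Then
\begin{equation}\label{eq:spread}
x_t\in\cC_j\setminus\cQ\implies\Phi^k(\cE_t)=\cC_{j+k}\ \text{ for all large }k.
\end{equation}
Indeed, for large $k$ with $j+k\equiv0\pmod p$, the face $\Phi^k(\cE_t)$ is bad, periodic and contained in $\cC_0$, so it equals $\cC_0$.

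Choose $x_{t_0}\in\cC_0\setminus\cQ$ and, recursively, $x_{t_{i+1}}\in\Phi(\cE_{t_i})\setminus\cQ$. Then $\cE_{t_{i+1}}\subseteq\Phi(\cE_{t_i})$ and $x_{t_i}\in\cC_i$. Two of $t_0,\ldots,t_T$ coincide, and this index is recurrent. By \eqref{eq:spread}, the cycle $c$ is principal. So it passes the test.

\emph{Step 2: a growth rate.} Let $\bar x_1,\ldots,\bar x_m$ be the points $x_t$ in $\cC_0\setminus\cQ$, and let $\bar X$ have these columns. By Lemma~\ref{lem:step},
\begin{equation}\label{eq:dec}
\cC_0\subseteq\cone\bar X+(\cC_0\cap\cQ)+\cV.
\end{equation}
Fix a trajectory $(v^i_k)$ of full steps from each $\bar x_i$. By \eqref{eq:spread}, $v_k^i\in\ri\cC_k$ for large $k$. Since $\bar x_i\notin\cQ$, it follows that
\begin{equation}\label{eq:notQ}
\ri\cC_0\not\subseteq\cQ.
\end{equation}
Call $(k,A)$ \emph{admissible} if $k$ is a positive multiple of $p$, $A$ is a nonnegative $m\times m$ matrix, and all columns of $\bar X(I-z^kA)$ lie in $\cM$. By \eqref{eq:tele}, we obtain an admissible pair for each such $k$ by decomposing $v_k^i$ according to \eqref{eq:dec} and taking the coefficients of $\bar X$ as column $i$ of $A$. If $(k,A)$ is admissible, then so is $(lk,A^l)$ for $l\geq1$, as is seen by multiplying by $\sum_{i<l}z^{ik}A^i$. With $\sr$ denoting the spectral radius, put
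\[ \rho:=\inf\{\sr(A)^{1/k}\mid(k,A)\text{ admissible}\}. \]
Call $\lambda>0$ \emph{regular} if $\cone M_c(1/\lambda)=\Lin\cK_c$. The regular numbers form an open set, because positively spanning a fixed space is preserved under small perturbations within that space.

\emph{Step 3: if $\lambda\in\Lambda_r$ is regular, then $\lambda\leq\rho$.} Suppose instead that $(k,A)$ is admissible with $\sr(A)<\lambda^k$. By regularity there is $a>0$ with $M_c(1/\lambda)a=0$. Put
\[ w=(w_0,\ldots,w_{p-1}):=X_ca=\lambda^{-1}Y_ca. \]
Since $a>0$ and $c$ is a forward cycle, $w\in\ri\cK_c$. Moreover, $M_c(z)a=(1-\lambda z)w$. Write $\cM_c=M_c\cA_+^{I_c}$. If $f=\sum_{i\geq0}f_iz^i\in\cA_+$ has no negative powers, then
\[ f(1/\lambda)-f(z)=(1-\lambda z)\sum_{l\geq0}\Big(\sum_{i>l}f_i\lambda^{l-i}\Big)z^l. \]
The last series lies in $\cA_+$; for $r=1$ this uses $\lambda\geq1$. Hence
\begin{equation}\label{eq:collect}
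(f(1/\lambda)-f)\,w\in\cM_c.
\end{equation}

By \eqref{eq:primal} we have $\cK_c\subseteq\cone M_c(z)\subseteq\Lin\cK_c$, so $w\in\ri\cone M_c(z)$ for all $z\in\Omega_+$. Given $e\in\Lin\cC_0$, Lemma~\ref{lem:key} therefore provides a nonzero $h\in\cA_+$ with $\iota_0e+hw\in\cM_c$. Multiply by $z^N$, where $N$ is a large multiple of $p$, and add \eqref{eq:collect} with $f=z^Nh$. With $\gamma_e=h(1/\lambda)>0$, we find $u\in\cA_+^{I_c}$ such that
\[ M_cu=z^N\iota_0e+\gamma_e\lambda^{-N}w. \]
In each entry $u_{(j,t)}$, retain only the powers of $z$ congruent to $j$ modulo $p$. Column $(j,t)$ of $M_c$ is $\iota_jx_t-z\iota_{j+1}y_t$, so this retains in each block $j$ of $M_cu$ exactly the powers congruent to $j$. Summing the blocks of the result gives
\begin{equation}\label{eq:absorb}
z^Ne+\gamma_e\lambda^{-N}w_0\in\cM\quad\text{for all large multiples $N$ of $p$}.
\end{equation}

The choice $e=0$ shows that $w_0\in\cQ$. Next take $N=lk$, and add to column $i$ of $\bar X(I-z^{lk}A^l)$ the elements \eqref{eq:absorb} for $e=\bar x_1,\ldots,\bar x_m$, weighted by column $i$ of $A^l$. The terms in $z^{lk}$ cancel, leaving
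\[ \bar x_i+\Big(\sum_{i'}\gamma_{\bar x_{i'}}\lambda^{-lk}(A^l)_{i'i}\Big)w_0\in\cQ. \]
The coefficient of $w_0$ tends to zero as $l\to\infty$. Since $w_0\in\cQ$, we get $\bar x_i+\varepsilon w_0\in\cQ$ for all $\varepsilon>0$. By \eqref{eq:dec}, $\cC_0+\varepsilon w_0\subseteq\cQ$ for all $\varepsilon>0$. Hence $\ri\cC_0\subseteq\cQ$, contrary to \eqref{eq:notQ}.

\emph{Step 4: if $\lambda\in\Lambda_r$ is positive and not regular, then $\lambda>\rho$.} By separation, \eqref{eq:I} has a solution $\xi$ that does not vanish on $\cK_c$. The test implies that $\xi_j\in\cC_j^+$ for all $j$ and that at least one inequality in \eqref{eq:I} is strict. By Lemma~\ref{lem:base}, all $\xi_j$ vanish on $\cV$. So \eqref{eq:step} shows that the nonnegative numbers $\lambda^{-k}\xi_k^\top v_k^i$ are nonincreasing in $k$. Once $v_k^i\in\ri\cC_k$, the next $p$ full steps give positive weight to every element of $I_c$, and a strict decrease occurs. For a large multiple $k$ of $p$ we thus have
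\[ 0\leq\xi_0^\top v_k^i<\lambda^k\xi_0^\top\bar x_i,\qquad i=1,\ldots,m. \]
In particular, the row vector $\eta=\xi_0^\top\bar X$ is positive. Let $(k,A)$ be obtained from the $v_k^i$ as in Step 2. Since $\xi_0$ is nonnegative on $\cC_0+\cV$, we have $(\eta A)_i\leq\xi_0^\top v_k^i<\lambda^k\eta_i$ for all $i$. Hence $\sr(A)<\lambda^k$.

\emph{Step 5: conclusion.} If $\rho\in\Lambda_r$, then $\rho$ is regular by Step 4. So are slightly larger numbers, which contradicts Step 3. Thus $\rho=0$ if $r=0$, and $\rho<1$ if $r=1$.

Let $r=0$. As $Y_c\one\in\ri\cK_c$, we have $M_c(z)\one\in-\ri\cK_c$ for large $z$. Together with \eqref{eq:primal}, this shows that all small $\lambda>0$ are regular. Step 3 gives $\rho>0$, a contradiction.

Let $r=1$, and take an admissible pair with $\sr(A)<1$. The entries of $(I-z^kA)^{-1}=\sum_lz^{lk}A^l$ lie in $\cA_+$. So the columns of $\bar X$ lie in $\cM$, again a contradiction.
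\end{proof}

\section{Informativity with a known state cone}\label{sec:inf}
We can now solve Problem~\ref{prob}. Throughout this section, $\cK$ is an arbitrary convex cone and $\cD\subseteq\cK\times\cK$ is an arbitrary finite data set. We start with reachability.

\begin{theorem}\label{thm:reach}
The following are equivalent:
\begin{enumerate}
\item The data are $\cK$-informative for reachability.
\item $\cone Y=\cK$, and every backward cycle passes the negative test on $\Lambda_0$. That is, $\rank(Y_c-\lambda X_c)=\dim\cK_c$ for all complex $\lambda\neq0$, and for all $\lambda>0$,
\[ \xi^\top(Y_c-\lambda X_c)\leq0\implies\xi\in\cK_c^-. \]
\item $\cone Y=\cK$, and every principal backward cycle passes this test.
\item $H_\cD^q(0)=\cK$ for some $q$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication 2)$\Rightarrow$3) is trivial. So is 4)$\Rightarrow$1), because $\cF(H)\subseteq\cK$ and $\cR(H_\cD)\subseteq\cR(H)$ for $H\in\Sigma_\cD(\cK)$.

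3)$\Rightarrow$4). The reversed data satisfy \eqref{eq:dom}. Reversal interchanges $X_c$ and $Y_c$, up to the order of blocks and columns, and the substitution $(\lambda,\xi)\mapsto(1/\lambda,-\xi)$ turns the negative test into the positive one. By Theorem~\ref{thm:core} with $r=0$, the process $H'$ generated by the reversed data is null-controllable. Its domain is $\cK$ and its values lie in $\cK$, so $\cK=\cF(H')=\cN(H')=\cR(H_\cD)$. Since $\cK$ is finitely generated, 4) follows.

1)$\Rightarrow$2). If $v\in\cK\setminus\cone Y$, then $v$ is feasible but not reachable for the process generated by $\cD$ and $(v,0)$. Hence $\cK=\cone Y$, and all faces are polyhedral. Let $c$ be a backward cycle. Each $y\in\cC_{j+1}$ equals $Yu$ for some $u\geq0$ supported on $\{t\mid(j,t)\in I_c\}$, and so has the predecessor $Xu\in\cC_j$.

Suppose that $c$ fails the test. Then, for some $\lambda\neq0$, either (i) there is a solution $\xi\notin\cK_c^-$ of \eqref{eq:I}, or (ii) there is a solution $\xi$ of \eqref{eq:E} that does not vanish on $\cK_c$. Let $\cU_j$ be the set of $x\in\ri\cC_j$ with $\xi_j^\top x>0$ in case (i), and with $\xi_j^\top x\neq0$ in case (ii). We claim that
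\begin{equation}\label{eq:U}
\xi_{j+1}^\top\cU_{j+1}=\lambda\,\xi_j^\top\cU_j\neq\varnothing\quad\text{for all }j.
\end{equation}
In case (i), passing to predecessors shows that if $\xi_{j+1}$ takes a positive value on $\cC_{j+1}$, then $\xi_j$ does so on $\cC_j$. Hence this happens for all $j$, and both sides of \eqref{eq:U} equal $(0,\infty)$. In case (ii), the closed convex cones $\cP_j=\xi_j^\top\cC_j\subseteq\C$ satisfy $\cP_{j+1}\subseteq\lambda\cP_j$ for the same reason. Thus
\[ \cP_0\subseteq\lambda\cP_{p-1}\subseteq\cdots\subseteq\lambda^p\cP_0. \]
A closed convex cone in the plane is not properly contained in any of its rotations. So all these inclusions are equalities, and no $\cP_j$ is $\{0\}$. Taking relative interiors and removing the origin gives \eqref{eq:U}.

Let $H\in\Sigma_\cD(\cK)$ be generated by $\cD$ and, for all $j$, the pairs $(x,y)\in\cU_j\times\cU_{j+1}$ with $\xi_{j+1}^\top y=\lambda\xi_j^\top x$. By \eqref{eq:U}, $\varnothing\neq\cU_0\subseteq\cF(H)$. Now let $(x,y)\in\gr H$ with $y\in\cC_{j+1}$. Every generator occurring in $(x,y)$ with positive coefficient has its second component in $\cC_{j+1}$. The set $\cU_i$ meets $\cC_{j+1}$ only if $\cC_i\subseteq\cC_{j+1}$, that is, only if $i=j+1$. It follows that $x\in\cC_j$, and that $\xi_{j+1}^\top y-\lambda\xi_j^\top x$ is nonpositive in case (i) and zero in case (ii). Tracing a reachable point $v\in\cC_0$ back to the origin, we obtain $\xi_0^\top v\leq0$ or $\xi_0^\top v=0$, respectively. So no point of $\cU_0$ is reachable, contrary to 1).
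\end{proof}

\begin{example}
In Example~\ref{ex:first} we have $\cone Y=\cK$, and the backward cycles are $(\{0\})$ and $(\cK)$. The former passes trivially. For the latter, \eqref{eq:I} reads
\[ \xi_1+\xi_2\leq0,\qquad\xi_1\leq\lambda(\xi_1+3\xi_2),\qquad\xi_2\leq\lambda(2\xi_1+\xi_2), \]
where $\xi_1,\xi_2$ now denote coordinates. Given the first inequality, $\xi_1>0$ violates the second and $\xi_2>0$ violates the third. So $\xi\in\cK^-$. A nonzero solution of the corresponding equations would be a multiple of $(1,-1)$ and would require both $\lambda=-1/2$ and $\lambda=-1$. Hence the rank condition holds too, and Theorem~\ref{thm:reach} confirms informativity.
\end{example}

The next example shows that the bound $T$ on the length of the cycles is essentially sharp.

\begin{example}
Let $n$ be prime and $\cK=\R^n_+$, with unit vectors $e_j$ indexed modulo $n$. Take the $T=n+1$ pairs $(e_j,e_{j+1})$ and $(0,\one+e_0)$. Then $\cone Y=\cK$. The map $\Psi$ fixes $\{0\}$ and $\cK$ and shifts all other faces cyclically, so all other backward cycles have length $n$.

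The cycle $(\cK)$ passes the negative test. Indeed, if the coordinates of $\xi$ satisfy $\xi_{j+1}\leq\lambda\xi_j$ and one of them is positive, then all are, which violates $\xi^\top(\one+e_0)\leq0$. If $\xi_{j+1}=\lambda\xi_j$ for all $j$ and $\xi\neq0$, then $\lambda^n=1$, and $\xi^\top(\one+e_0)$ is $\xi_0$ or $(n+1)\xi_0$, hence nonzero. However, the cycle of coordinate rays fails at $\lambda=1$, as the vector with blocks $e_0,\ldots,e_{n-1}$ shows. So the data are not informative, although every cycle shorter than $T-1$ passes.
\end{example}

For null-controllability and stabilizability, forward cycles take over.

\begin{theorem}\label{thm:null}
The following are equivalent:
\begin{enumerate}
\item The data are $\cK$-informative for null-controllability.
\item $\cK\subseteq\cone X+\cV$, and every forward cycle passes the positive test on $\Lambda_0$.
\item $\cK\subseteq\cone X+\cV$, and every principal forward cycle passes this test.
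\end{enumerate}
With $\Lambda_1$ in place of $\Lambda_0$, the same equivalences hold for stabilizability and for exponential stabilizability.
\end{theorem}

\begin{proof}
In view of Theorem~\ref{thm:core} and $\cS_e(H)\subseteq\cS(H)$, it remains to prove 1)$\Rightarrow$2) for null-controllability ($r=0$) and stabilizability ($r=1$). In both cases 1) has the following consequence:
\begin{itemize}
\item[$(*)$] For each $H\in\Sigma_\cD(\cK)$, every feasible state starts a trajectory with $\lambda^{-k}v_k\to0$ for all $\lambda\in\Lambda_r$.
\end{itemize}

\emph{The inclusion.} Suppose that $v\in\cK\setminus(\cone X+\cV)$. For the process generated by $\cD$ and $(v,v)$, the state $v$ is feasible. Consider a transition from $Xu+\alpha v\in v+\cV$ to $Yu+\alpha v$, with $u\geq0$ and $\alpha\geq0$. The choice of $v$ excludes $\alpha<1$. So $Xu$ and $(\alpha-1)v$ lie in $\cK$, and their sum lies in $\cK\cap\cV=\cB$. As $\cB$ is a face and $v\notin\cB$, we get $\alpha=1$ and $Xu\in\cB$, whence $Yu\in\cB$. Thus all trajectories from $v$ stay in the closed set $v+\cV$, which misses the origin. This contradicts $(*)$.

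\emph{Part (b) for the cycle $b$.} Suppose that $\xi$ solves \eqref{eq:I} for $b$, with $\lambda\in\Lambda_r$, and that $\xi^\top v<0$ for some $v\in\cB$. For the process generated by $\cD$ and $(v,\lambda v)$, the state $v$ is feasible. All trajectories from $v$ stay in $\cB$ and satisfy $\lambda^{-k}\xi^\top v_k\leq\xi^\top v<0$, contradicting $(*)$.

\emph{Part (a) for the cycle $b$.} Suppose that $\xi^\top Y_b=\lambda\xi^\top X_b$ with $\lambda\in\Lambda_r$, and that the real subspace $\cW=\xi^\top\cV$ of $\C$ is nonzero. The first assertion of Lemma~\ref{lem:base}, at $z=1$, gives $\cW=(1-\lambda)\,\xi^\top\cone X_b$. So $\xi^\top\cone X_b$ is a subspace of the same dimension as $\cW$. Being contained in $\cW$, it equals $\cW$. Therefore
\[ \xi^\top\cB=\cW,\qquad\lambda\cW=\xi^\top\cone Y_b\subseteq\cW. \]
It follows that all points of $\cB$ are feasible for the process generated by $\cD$ and the pairs $(x,y)\in\cB\times\cB$ with $\xi^\top y=\lambda\xi^\top x$. Its trajectories from $\cB$ stay in $\cB$ and keep $\lambda^{-k}\xi^\top v_k$ constant. This contradicts $(*)$.

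\emph{Other cycles.} Let $c$ be a forward cycle, and let $\xi$ satisfy \eqref{eq:E} or \eqref{eq:I} with $\lambda\in\Lambda_r$. By Lemma~\ref{lem:base}, all $\xi_j$ vanish on $\cV$. By \eqref{eq:dom}, $\cF(G)=\cK$, so every $v_0\in\cC_j$ starts a trajectory of $G$ as in $(*)$. Under \eqref{eq:I}, the identity \eqref{eq:step} gives
\[ \xi_j^\top v_0\geq\lambda^{-k}\xi_{j+k}^\top v_k\to0, \]
so $\xi\in\cK_c^+$. Under \eqref{eq:E} the same holds with equality, so $\xi$ vanishes on $\cK_c$.
\end{proof}

\begin{example}
Let $\cK=\R^2_+$, $\theta>0$, and
\[ X=\begin{bmatrix}1&0&0&1\\0&1&1&2\end{bmatrix},\qquad Y=\begin{bmatrix}1&0&0&0\\1&\theta&0&0\end{bmatrix}. \]
Here $\cone X=\cK$. The forward cycles have length one and consist of $\{0\}$, $\{0\}\times\R_+$ and $\cK$. All rank conditions hold, and the first two cycles pass the positive test. For the third, a solution of \eqref{eq:I} outside $\cK^+$ can be scaled to $(-1,s)$, and the inequalities become $s\geq1/2$ and $\theta\leq\lambda\leq1-s$. So the data are $\cK$-informative for null-controllability exactly when $\theta>1/2$, and for stabilizability for every $\theta>0$.
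\end{example}

Finally, we return to $\cK=\R^n$. Since our theorems have no side conditions, they apply to every possible value of an uncertain measurement. Suppose that we only know the $t$-th transition to lie in a set $\cD_t$.

\begin{corollary}\label{cor:noise}
Let $\cD_1,\ldots,\cD_T\subseteq\R^n\times\R^n$ be nonempty. All convex processes whose graph meets every $\cD_t$ are reachable if and only if the following hold with $\Lambda=\C$:
\begin{enumerate}
\item For all $\lambda\in\Lambda$ and nonzero $\xi\in\C^n$, there is $t$ with $\xi^\top(y-\lambda x)\neq0$ for all $(x,y)\in\cD_t$.
\item For all nonnegative $\lambda\in\Lambda$ and nonzero $\xi\in\R^n$, there is $t$ with $\xi^\top(y-\lambda x)>0$ for all $(x,y)\in\cD_t$.
\end{enumerate}
The same holds for null-controllability with $\Lambda=\Lambda_0$, and for stabilizability with $\Lambda=\Lambda_1$.
\end{corollary}

\begin{proof}
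The cone $\cK=\R^n$ has a single face. So $\cV=\R^n$, and the only cycle has $X_c=X$, $Y_c=Y$ and $\cK_c^\pm=\{0\}$. The equality $\cone Y=\R^n$ is condition 2) at $\lambda=0$, and it implies condition 1) at $\lambda=0$. For singletons $\cD_t$, the claim is therefore given by Theorems~\ref{thm:reach} and~\ref{thm:null}. In general, all processes in question have the property exactly when every selection $(x_t,y_t)\in\cD_t$ is informative. A pair $(\lambda,\xi)$ violates 1) or 2) exactly when it does so for some selection.
\end{proof}

A vector lies in $\cR_+$ precisely when it equals $(Y-\lambda X)u(\lambda)$ for a polynomial vector $u$. For exact data, condition 1) with $\Lambda=\C$ is thus equivalent to $\cR_+=\R^n$. Hence Theorem~\ref{thm:old} remains true when its assumption is deleted. Likewise, the assumptions of \cite[Thm.~13]{EC21} can be replaced by the necessary condition that $\rank(Y-\lambda X)=n$ for all $\lambda\neq0$.

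\begin{remark}
Suppose that the data are rational and that $\cK$ is a rational polyhedral cone. Then the principal cycles can be found by linear programming; for the orthant it is enough to compare supports. The matrices to be tested have at most $nT$ rows and $T^2$ columns, and each test is a first-order sentence over the reals. By Tarski's theorem, all the informativity problems above are decidable. Taking for $\cD$ generators of the graph, one can also decide whether a given rational polyhedral process with graph in $\cK\times\cK$ reaches all of $\cK$. We do not claim a polynomial running time, since part (b) of the tests involves a continuum of values of $\lambda$.
\end{remark}

\section{Conclusions}\label{sec:conc}
We have characterized informativity for reachability, null-controllability and stabilizability of convex processes whose state lies in a known convex cone, with no restriction on the cone or on the finite data set. Each characterization consists of one cone inclusion and of spectral conditions along a short list of cycles of faces. When the cone is the whole space there is only one face, and the tests of \cite{EC21} are recovered without their assumptions.

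Two questions remain open here. Theorem~\ref{thm:reach} provides one horizon for all systems that explain the data, but our proof gives no estimate of it. It would also be useful to allow prior knowledge that couples the current and the next state, such as a partially known system matrix.

\end{document}
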